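# Non-universal Divergence of the Crossover Scale in Mixed Lévy Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarquini, Biroli and Tarzia found that Lévy matrices look partly localized below a crossover size which diverges at the mobility edge $E^\star$, and they expected this size to grow as $\exp[c/(E^\star-E)^a]$. We study matrices whose i.i.d. entries are mixtures of Lévy-type laws with exponents in $[\mu,1)$, assuming that one explicit moment of the mixing measure is finite and large enough. We prove that there is a single positive mobility edge. We bound the crossover scale, defined through the typical local density of states, from above and below in terms of one explicit function of the mixing measure. It follows that the tails of the entries do not determine the divergence. Giving lighter tails to an arbitrarily small fraction of the entries of a Lévy matrix produces any exponent $a\ge 1/2$, or a divergence faster than any prescribed function. The lower bound holds for finite matrices: below that size, typical eigenvectors near a delocalized energy are concentrated on $N^{1-c}$ sites.

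---

Lévy matrices, introduced by Cizeau and Bouchaud [1], are symmetric matrices with i.i.d. entries of tail exponent $\mu<2$. They are among the few models whose localization transition can be computed. Tarquini, Biroli and Tarzia [2] obtained a closed equation for the mobility edge, which exists for $\mu<1$. They explained the apparent mixed phase of Ref. [1] as a finite size effect, governed by the scale
$$N_m'(E)=\frac{1}{\rho(E)\,\Im G^{\rm typ}},\qquad \Im G^{\rm typ}=e^{\mathbb E\ln \Im G}.\tag{1}$$
Here $G$ is a diagonal element of the resolvent and $\rho=\mathbb E\,\Im G/\pi$. They left open the form of the divergence at $E^\star$, and expected an essential singularity.

Much of this picture is now rigorous. The density of states was obtained in Refs. [3,4], and localization and delocalization bounds in Ref. [5]. GOE statistics was proved in Ref. [6], for $\mu>1$ at nonzero energies and for almost all $\mu$ at small energies. Aggarwal, Bordenave and Lopatto [7] established the mobility edge of Ref. [2] for $\mu$ near $0$ or $1$. Related results on trees are in Ref. [8]. These works do not determine the crossover scale near the edge. In the physics literature, the correlation volume of Bethe lattices and sparse matrices is found to diverge with the exponent $a=1/2$ [9], which is regarded as the mean-field value (see Ref. [10] for a recent account).

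We show that no such law holds across heavy-tailed matrices with given tails. Fix $\mu\in(0,1)$ and a probability measure $m$ on $[\mu,1)$. Let $\mathcal H$ be real symmetric of size $N$, with independent entries
$$h_{ij}=\pm(NU_{ij})^{-1/\alpha_{ij}},\qquad i\le j .$$
The sign is fair, $U_{ij}$ is uniform on $(0,1)$, $\alpha_{ij}$ has law $m$, and the three are independent. For $m=\delta_\mu$ this is the ensemble of Ref. [2]. In general it belongs to the Lévy–Khintchine class of Jung [11].

Let $z=E+i\eta$ and $G_{ij}=(\mathcal H-z)^{-1}_{ij}$. As $N\to\infty$, every limit point of the law of $G_{11}$ solves
$$-G^{-1}\overset{d}{=}z+\sum_j h_j^2G_j,\qquad \Im G>0,\quad |G|\le 1/\eta .\tag{2}$$
The $G_j$ are independent copies of $G$, and the $h_j$ form an independent Poisson process on $(0,\infty)$ with intensity $\Pi(h)=\int\alpha h^{-1-\alpha}m(d\alpha)$. Define
$$S=\int\frac{m(d\alpha)}{(1-\alpha)^2},\qquad \omega(L)=\int\frac{m(d\alpha)}{(1-\alpha)^2}\,\min\Big\{1,\frac1{(1-\alpha)^2L^2}\Big\}.\tag{3}$$
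If $S<\infty$, then $\omega$ is continuous and decreases to $0$, and $\omega(L)\ge L^{-2}$ for $L\ge1$. Its inverse is $\ell(d)=\min\{L\ge1:\omega(L)\le d\}$, with $\ell(d)=\infty$ for $d\le0$. We write $A\asymp B$ when $A/B$ lies between two positive constants.

**Theorem 1.** *There is $S_0=S_0(\mu)$ such that, if $S_0\le S<\infty$, there is $E^\star\in(0,\infty)$ with the following property. For every $R$ there are $c,C,\eta_0>0$ such that, for $|E|\le R$, $0<\eta\le\eta_0$ and $d=E^\star-|E|$, every solution of Eq. (2) satisfies $\rho\asymp1$ and*
$$c\min\Big\{\ell(Cd),\ln\frac1\eta\Big\}-C\ \le\ -\mathbb E\ln\Im G\ \le\ C\min\Big\{\ell(cd),\ln\frac1\eta\Big\}.\tag{4}$$

Thus, as $\eta\to0$, $\Im G^{\rm typ}$ vanishes for $|E|\ge E^\star$ and stays positive for $|E|<E^\star$. Letting $N'_m(E)$ denote any limit point of (1), we obtain
$$c\,\ell(Cd)-C\le\ln N_m'(E)\le C\,\ell(cd).$$
Since $\ell(d)\ge d^{-1/2}$, the divergence is never slower than the mean-field one. It can be much faster.

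**Corollary 2.** *Let $\mu,\theta\in(0,1)$. Each behavior below occurs, as $E\uparrow E^\star$, for some $m=(1-\theta)\delta_\mu+\theta m'$ with $m'$ a probability measure on $(\mu,1)$:*

1. *$\ln N_m'(E)\asymp(E^\star-E)^{-a}$, for any given $a\ge1/2$;*
2. *$\ln N'_m(E)\ge F(E^\star-E)$, for any given nonincreasing $F:(0,1)\to[1,\infty)$.*

*In all these ensembles the entries have density $\sim(1-\theta)\mu/(2N|h|^{1+\mu})$ as $|h|\to\infty$.*

Equation (1) defines a size through the infinite system. The next result shows that it controls actual matrices, and in particular the support set of eigenvectors used in Ref. [2].

**Theorem 3.** *Assume $S_0\le S<\infty$, and let $|E|\le R$ and $\eta=N^{-\mu/200}$. There are $c,C,N_0$, depending on $\mu$, $m$ and $R$, such that for $N\ge N_0$:*

1. *The bounds (4) hold for $G_{11}$.*
2. *Suppose $\ln N\le\ell(Cd)$. Choose an eigenvector of $\mathcal H$ with probability proportional to $\eta/[(E_n-E)^2+\eta^2]$, where $E_n$ is its eigenvalue. With probability at least $1-N^{-c}$, all but $N^{-c}$ of its squared norm lies on at most $N^{1-c}$ sites.*
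3. *$\mathbb E(\Im G_{11})^2\le e^{C\ell(cd)}$.*

In the first example of Corollary 2, eigenvectors at a delocalized energy are therefore non-ergodic for all $N_0\le N\le\exp[c(E^\star-E)^{-a}]$. Conversely, part 3 and the Cauchy–Schwarz inequality show that, once $\ln N\gg\ell(cd)$, no set of $N^{1-c}$ sites carries a finite fraction of the spectral weight $\sum_i\Im G_{ii}$.

The mechanism comes from the edge equation of Ref. [2], whose coefficient $\mu\,\Gamma(\frac{1-\mu}2)^2/2$ has a double pole at $\mu=1$. In a mixture, the exponent $\alpha$ therefore enters the transfer operator with weight $m(d\alpha)/(1-\alpha)^2$. It moves $\ln\Im G$ by steps of size $1/(1-\alpha)$. Confining the resulting walk to a window of length $L$ lowers the top eigenvalue $\lambda$ by about $\omega(L)$, and the crossover is set by $\omega(L)\asymp\lambda-1$.

For steps of finite variance this is the Brunet–Derrida cutoff argument [12], applied to the linearized recursion of Ref. [13]. The closest precedent we know for heavy-tailed steps is Mallein's work on branching random walks with selection and a stable spine [14]. Our task is to justify the cutoff for the nonlinear equation (2). We do this with a subharmonicity inequality for the lower bound, and with a Schur test for the upper bound.

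In conclusion, the phase diagram of Ref. [2] survives in this family, but the crossover scale admits no upper bound in terms of the tails and the distance to the edge. Mixtures are not of the scaling form $N^{1/\mu}f(N^{1/\mu}h)$ assumed in Ref. [2], so nothing here contradicts that work for its own ensemble. For pure Lévy matrices, Theorem 1 applies when the exponent is close enough to $1$, and it gives $a=1/2$. We prove nothing about level spacings. It would be interesting to show that they cross over at the same size.

---

# Supplementary material

Throughout, $|E|\le R$ and $\eta$ is small enough. Constants may depend on $\mu$, $m$ and $R$ unless we say otherwise.

## I. The recursive equation

### A. Approximate solutions

We treat Eq. (2) and finite matrices together. A *pair* at $z$ consists of random variables $\tilde Y,Y$ with $\Im\tilde Y\ge\eta$ and
$$Y\overset d=z+\sum_jW_j,\qquad W_j=-\frac{h_j^2}{\tilde Y_j},\qquad \mathbb P(|Y-\tilde Y|>\eta^4)\le\eta^4 ,$$
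where the $\tilde Y_j$ are independent copies of $\tilde Y$. We put $G=-1/Y$, and a tilde marks quantities built from $\tilde Y$. A solution of Eq. (2) gives a pair with $\tilde Y=Y$. By the symmetry $Y\to-\bar Y$ we may take $E\ge0$.

The Mecke formula [15] states that, for $F\ge0$,
$$\mathbb E\sum_jF(W_j,Y-W_j)=\int\Pi(h)\,dh\ \mathbb E\,F(-h^2/\tilde Y,Y'),\tag{S1}$$
where $Y'$ is a copy of $Y$ independent of $\tilde Y$.

We use the invariance of Cauchy laws under real Möbius maps, familiar from the Lloyd model [16]. Let
$$p(x)=\frac{\Im Y}{\pi|x-Y|^2},\qquad q(x)=\mathbb E\,p(x).$$
Let $X$ have conditional density $p$ given $Y$. Then $X$ has density $q$, and $\rho=q(0)$. Since $p$ is the Poisson kernel, $F(Y)\le\mathbb E[F(X)\,|\,Y]$ for $F$ subharmonic, bounded and continuous on the closed upper half-plane. By monotone convergence the same holds for $F(w)=|x-w|^{-r}$ with $x$ real and $0<r<1$.

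On the event $|Y-\tilde Y|\le\eta^4$ we have $\tilde p/p=1+O(\eta^3)$ uniformly in $x$. So $X$ and $\tilde X$ are within $O(\eta^3)$ in total variation.

For $\sigma=\pm$ define
$$y(r)=\mathbb E(-iY)^{-r},\qquad b_\sigma(r)=\mathbb E\big[|X|^{-r};\sigma X>0\big].$$
Then $|y-\tilde y|\le C\eta^2$ for $0<r\le1$. The Laplace functional of the Poisson process gives, for $t\ge0$,
$$\mathbb Ee^{itX}=\mathbb Ee^{itY}=e^{itz-\Psi(t)},\qquad\Psi(t)=\int\Gamma(1-\tfrac\alpha2)\,t^{\alpha/2}\,\tilde y(\tfrac\alpha2)\,m(d\alpha).\tag{S2}$$
Consequently
$$y(r)=\frac1{\Gamma(r)}\int_0^\infty t^{r-1}e^{itz-\Psi(t)}dt=e^{i\pi r/2}b_+(r)+e^{-i\pi r/2}b_-(r),\tag{S3}$$
the last equality for $r<1$.

### B. A priori bounds

**Lemma 4.** *(a) For $r\in[\mu/2,1]$ we have $|y(r)|,|\tilde y(r)|\le C(1+E)^r$, with $C$ depending only on $\mu$.*

*(b) With constants depending only on $\mu$ and $R$, we have $q\le C$ everywhere, $q\ge c$ on $[-2,2]$, and $\mathbb P(|Y|>x)\le Cx^{-\mu/2}$. In particular $\rho\asymp1$, and $b_\sigma(r)\asymp1/(1-r)$ for $r\in[\mu/2,1)$.*

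*Proof.* Let $D(t)=\int t^{\alpha/2}|\tilde y(\alpha/2)|\,m(d\alpha)$, and define $t_0$ by $D(t_0)=1$. As $|\arg\tilde y(\alpha/2)|\le\pi/4$, we have $\Re\Psi\ge cD$ and $|\Psi|\le CD$. Also, $D(t)$ is at least $(t/t_0)^{\mu/2}$ for $t\ge t_0$, and at most $(t/t_0)^{\mu/2}$ for $t\le t_0$.

Equations (S2) and (S3) now give $|y(r)|\le Ct_0^r$ and $q\le Ct_0$. Inserting the first bound in $D(t_0)=1$ yields $t_0\ge c$. The standard tail bound by the characteristic function then gives
$$\mathbb P(|X-E|>x)\le C\big(\eta/x+D(2/x)\big)\le Cx^{-\mu/2}\qquad(x\ge C).$$
Hence $\Re y(r)=\cos(\pi r/2)\,\mathbb E|X|^{-r}\ge c(1+E)^{-r}$ for $r\le1/2$. The same holds for $\tilde y$ when $\eta$ is small, so $D(t_0)=1$ forces $t_0\le C(1+E)$. All these constants depend only on $\mu$. This proves (a) and $q\le C$. The tail bound for $Y$ follows from $\mathbb P(|X|\ge|Y|\mid Y)=1/2$.

It remains to bound $q$ from below. By (S2), $X$ is the sum of $E$, a Cauchy variable of width $\eta$, and an independent Poisson sum with jump density
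$$n(x)=\int\tfrac\alpha2|x|^{-1-\alpha/2}\,\mathbb E\big[|\tilde X|^{-\alpha/2};x\tilde X<0\big]\,m(d\alpha).$$
Choose $R_0$ with $\mathbb P(|X|\le R_0)\ge3/4$. Suppose $n\ge c'$ on an interval $I$, and decrease $c'$ so that $c'|I|\le1/4$. Split off a compound Poisson term of intensity $c'1_I$. The remainder lies in $[-R_0,R_0]$ with probability at least $1/2$, and the split term has a density component at least $c'/2$ on $I$. So $q(x)\ge c'/4$ whenever $[x-R_0,x+R_0]\subset I$.

For some sign $\sigma$ we have $\mathbb P(0<\sigma\tilde X\le R_0)\ge1/4$. We may therefore take $I=-\sigma[0,4R_0]$, which gives $q\ge c$ on $-\sigma[R_0,3R_0]$. Now $n$ is bounded below on both sides of the origin, and we may take $I=[-R_0-2,R_0+2]$. ∎

## II. Computation of the mobility edge

### A. The transfer operator

Let $\Omega=[\mu,1)\times\{\pm\}$, with points $\xi=(\alpha,\sigma)$. Let $\nu$ be the product of $\frac\alpha2m(d\alpha)$ and the counting measure. For two points $\xi,\xi'$ we write
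$$\varepsilon=\tfrac{1-\alpha}2,\qquad\varepsilon'=\tfrac{1-\alpha'}2,\qquad r=\tfrac{\alpha+\alpha'}2=1-\varepsilon-\varepsilon' .$$
Define a kernel $M$ by
$$\int M(\xi,\xi';u)F(u)\,du=\iint_{\sigma x>0,\ \sigma'x'>0}q(x+x')\,|x|^{\varepsilon-1}|x'|^{\varepsilon'-1}F\Big(\ln\Big|\frac x{x'}\Big|\Big)\,dx\,dx'.\tag{S4}$$
It satisfies $M(\xi,\xi';-u)=M(\xi',\xi;u)$. Integrating along rays gives
$$M(\xi,\xi';s'-s)=b_{\sigma''}(r)\,\frac{e^{\varepsilon's+\varepsilon s'}}{|\sigma e^{s'}+\sigma'e^{s}|^{\varepsilon+\varepsilon'}},\qquad\sigma''={\rm sign}(\sigma e^{s'}+\sigma'e^s).\tag{S5}$$
By Lemma 4, for $u>0$,
$$M(\xi,\xi';u)\asymp\frac{e^{-\varepsilon'u}}{\varepsilon+\varepsilon'}\,|1+\sigma\sigma'e^{-u}|^{-\varepsilon-\varepsilon'}.\tag{S6}$$
The singularity at $u=0$ is uniformly integrable because $\varepsilon+\varepsilon'\le1-\mu$.

Put $M_\tau(\xi,\xi')=\int e^{i\tau u}M(\xi,\xi';u)\,du$. Then $M_0$ is symmetric and $M_0\asymp1/(\varepsilon\varepsilon')$. Assume from now on that $S<\infty$, so that $M_0$ is Hilbert–Schmidt on $L^2(\nu)$. Let $\lambda$ be its top eigenvalue and $\varphi>0$ its normalized Perron eigenfunction. Then
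$$\lambda\asymp S,\qquad\varphi\asymp1/\varepsilon .\tag{S7}$$
The constants in the first relation depend only on $\mu$ and $R$. For $m=\delta_\mu$, $M_0$ is a $2\times2$ matrix, and $\det(1-M_0)=0$ is Eq. (2) of Ref. [2].

The next lemma gives the cost of a window of length $L$.

**Lemma 5.** *For $L\ge1$,*
$$\int\varphi(\xi)\,|M_{1/L}(\xi,\xi')|\,\nu(d\xi)\le\big(\lambda-c\,\omega(L)\big)\varphi(\xi'),\tag{S8}$$
$$\iiint\varphi(\xi)\varphi(\xi')M(\xi,\xi';u)\Big[e^{-L(\varepsilon+\varepsilon')}+\min\Big\{1,\frac{u^2}{L^2}\Big\}\Big]du\,\nu(d\xi)\,\nu(d\xi')\le C\omega(L).\tag{S9}$$

*Proof.* Let $\chi(\varepsilon)=\min\{1,(\varepsilon L)^{-2}\}$, so that $\int\chi(\varepsilon)\varepsilon^{-2}d\nu\asymp\omega(L)$. By (S6), $M$ dominates $c$ times the function
$$\frac{e^{-\varepsilon'u}1_{u>0}+e^{\varepsilon u}1_{u<0}}{\varepsilon+\varepsilon'},$$
whose Fourier transform is $1/[(\varepsilon+i\tau)(\varepsilon'-i\tau)]$. Therefore
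$$|M_{1/L}|\le M_0-\frac c{\varepsilon\varepsilon'}\Big[1-\big(1+(\varepsilon L)^{-2}\big)^{-1/2}\Big]\le M_0-\frac{c'\chi(\varepsilon)}{\varepsilon\varepsilon'} .$$
With (S7), this gives (S8). Again by (S6), the $u$-integral in (S9) is at most $C[\chi(\varepsilon)+\chi(\varepsilon')]/(\varepsilon\varepsilon')$, and (S7) gives (S9). ∎

### B. Dependence on the energy

**Lemma 6.** *There is $S_0(\mu)$ such that, if $S_0\le S<\infty$, there is $E^\star>0$ with the following property. For every pair, with $d=E^\star-E$,*
$$\lambda-1\le C\max\{d,0\}+C\eta,\qquad\text{and}\qquad\lambda-1\ge cd-C\eta\quad\text{if }d>0 .$$

*Proof.* We first study large $E$, with constants depending only on $\mu$. Following Ref. [4], put $\zeta=i/z$ and rotate the contour in (S3) to $t\in\zeta\mathbb R_+$. This is allowed because $\Psi(t)=O(|t|^{1/2})$ at infinity. The function $k(r)=\zeta^{-r}y(r)$ then satisfies $k=F_z(\tilde k)$, where
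$$F_z(k)(r)=\frac1{\Gamma(r)}\int_0^\infty s^{r-1}\exp\Big[-s-\int\Gamma(1-\tfrac\alpha2)\,s^{\alpha/2}\zeta^\alpha k(\tfrac\alpha2)\,m(d\alpha)\Big]ds .$$

For $E\ge1$, Lemma 4(a) bounds $\zeta^\alpha\tilde k(\alpha/2)$ by a constant. Hence $|k|\le C_0$, and $|\tilde k|\le2C_0$ for small $\eta$. Take $C_0\ge1$. If $E_0$ is large, then for $\Re z>0$ and $|z|>E_0/3$ the map $F_z$ is a $\frac12$-contraction of the ball of radius $2C_0$ in $C[\mu/2,1]$. Its fixed point $k_z$ is analytic in $z$. With $\delta=\int|z|^{-\alpha}m(d\alpha)$, it satisfies
$$k_z(r)=1-\int\gamma\,e^{i\pi\alpha/2}z^{-\alpha}m(d\alpha)+O(\delta^2),\qquad\gamma=\frac{\Gamma(1-\frac\alpha2)\Gamma(r+\frac\alpha2)}{\Gamma(r)}\asymp1 .$$

For a pair with $E_0\le E\le R$, contraction gives $k=k_z+O_R(\eta^2)=k_E+O_R(\eta)$. By (S3), $z^{-r}k(r)=b_+(r)+e^{-i\pi r}b_-(r)$. Thus $\sin(\pi r)\,b_\sigma(r)=B_\sigma(r,E)+O_R(\eta)$, where
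$$B_-=-\Im\big(E^{-r}k_E(r)\big),\qquad B_+=\Im\big(e^{i\pi r}E^{-r}k_E(r)\big).$$
Cauchy's estimate on $|z-E|\le E/2$ lets us differentiate the expansion:
$$-E^{1+r}\partial_EB_-=\int\gamma\,(r+\alpha)\sin\tfrac{\pi\alpha}2\,E^{-\alpha}m(d\alpha)+O(\delta^2),$$
$$-E^{1+r}\partial_EB_+=r\sin\pi r-\int\gamma\,(r+\alpha)\sin\big(\pi r+\tfrac{\pi\alpha}2\big)E^{-\alpha}m(d\alpha)+O(\delta^2).$$

After increasing $E_0$, both expressions are at least $c\delta$ for all $r\in[\mu,1)$. This is clear for the first. In the second, the term $r\sin\pi r$ dominates if $r\le1-\mu/4$. For larger $r$ we have $\sin(\pi r+\pi\alpha/2)\le-\sin(\pi\mu/4)$.

Also $B_\sigma=O(E^{-\mu})$. So on compact subsets of $[E_0,\infty)$ we have $B_\sigma\asymp1$ and $-\partial_E\ln B_\sigma\asymp1$, uniformly in $r$.

Let $\lambda_0(E)$ be the top eigenvalue obtained by putting $b_\sigma=B_\sigma/\sin\pi r$ in (S5). The kernel is linear in $b_\pm$ with nonnegative coefficients. Therefore $\lambda=\lambda_0(E)+O_R(\eta)$, and $\lambda_0\to0$ at infinity. Moreover, on compact sets, $\lambda_0(E)-\lambda_0(E')\asymp E'-E$ for $E<E'$.

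Finally, apply (S7) with $R=E_0$. If $S\ge S_0(\mu)$, then $\lambda\ge2$ for every pair with $E\le E_0$, and $\lambda_0(E_0)\ge2$. Define $E^\star>E_0$ by $\lambda_0(E^\star)=1$. The claims follow. ∎

## III. Lower bound on the crossover scale

**Proposition 7.** *There are $c_1,L_0>0$ such that, if $L_0\le L\le\ln(1/\eta)$ and $\lambda-1\le c_1\omega(L)$, then*
$$\mathbb E(\Im G)^{1/8}\le Ce^{-cL}.$$

*Proof.* **Step 1: a linear inequality.** Let $\psi(v)=\ln(1+v)$ and $U(x,t)=\mathbb E\,\psi(tp(x))$. Since $\Im Y=\eta+\sum_j\Im W_j$ and $\psi$ is subadditive,
$$U(x,t)\le U_0(x,t)+\mathbb E\sum_j\psi\Big(\frac{t\,\Im W_j}{\pi|x-Y|^2}\Big),\qquad U_0=\mathbb E\,\psi\Big(\frac{t\eta}{\pi|x-Y|^2}\Big).$$
Apply (S1), which replaces $Y$ by $W+Y'$ with $W=-h^2/\tilde Y$. As a function of $Y'$, the summand has the form $\ln(1+|f|^2)$ with $f$ bounded and analytic, so it is subharmonic. It therefore increases in mean when $Y'$ is replaced by a real variable with density $q$. Write that variable as $x+x'$.

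With $w=h^2/x'$ we have
$$\frac{\Im W}{\pi|x'+W|^2}=\tilde p(w)\,\Big|\frac w{x'}\Big| .$$
Changing variables from $h$ to $w$ gives $U\le U_0+\mathcal T\tilde U$, where
$$\mathcal T\tilde U(x,t)=\int\nu(d\xi')\int_{\sigma'x'>0}\frac{q(x+x')\,dx'}{|x'|^{\alpha'/2}}\int_{\sigma'w>0}\frac{dw}{|w|^{1+\alpha'/2}}\,\tilde U\Big(w,t\Big|\frac w{x'}\Big|\Big).$$
So the defect $\mathcal D=U_0+\mathcal T\tilde U-U$ is nonnegative.

**Step 2: Mellin transform.** For $\varsigma=\frac12+i\tau$ with $|\tau|\le1$,
$$\int_0^\infty t^{-\varsigma-1}\psi(tv)\,dt=g_\tau v^\varsigma,\qquad g_\tau=\frac\pi{\varsigma\sin\pi\varsigma},\qquad|g_\tau|\asymp1 .$$
Define
$$Z_\tau(\xi)=\int_{\sigma x>0}|x|^{\varepsilon-1+i\tau}\,\mathbb E\,p(x)^\varsigma\,dx .$$
We need three bounds. Each is obtained by splitting the integral at $|x|=1$.

- Since $\mathbb Ep^{1/2}\le q^{1/2}$, Cauchy–Schwarz on $|x|>1$ gives $Z_0\le C/\varepsilon$.
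- Likewise $\int|x|^{\varepsilon-1}(p^{1/2}+\tilde p^{1/2})\,dx\le C\eta^{-1/2}/\varepsilon$ surely. Using this on the event $|Y-\tilde Y|>\eta^4$ gives $|Z_\tau-\tilde Z_\tau|\le C\eta^3/\varepsilon$.
- Since $\mathbb E|x-Y|^{-1}\le\eta^{-1/4}\,\mathbb E|x-X|^{-3/4}$, we have $\eta^{1/2}\int|x|^{\varepsilon-1}\mathbb E|x-Y|^{-1}dx\le C\eta^{1/4}/\varepsilon$.

Integrate $\mathcal D$ against $|x|^{\varepsilon-1+i\tau}t^{-\varsigma-1}$ over $\sigma x>0$ and $t>0$. By (S4) and these bounds, the result is
$$\hat{\mathcal D}_\tau=g_\tau(M_\tau Z_\tau-Z_\tau)+O(\eta^{1/4}/\varepsilon).$$
Positivity of $\mathcal D$ gives $|\hat{\mathcal D}_\tau|\le\hat{\mathcal D}_0$.

Take $\tau=1/L$ and use the norm $\|f\|=\int|f|\varphi\,d\nu$. By (S8) and $M_0\varphi=\lambda\varphi$,
$$\big(1-\lambda+c\,\omega(L)\big)\|Z_\tau\|\le\|Z_\tau-M_\tau Z_\tau\|\le C\max\{\lambda-1,0\}\,\|Z_0\|+C\eta^{1/4}.$$
If $c_1$ is small, then, using $\omega(L)\ge L^{-2}$,
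$$\|Z_\tau\|\le\tfrac18\|Z_0\|+CL^2\eta^{1/4}.\tag{S10}$$

**Step 3: the oscillation must come from extreme values of $p$.** Consider the positive measure
$$\mathfrak m=\varphi(\xi)\,|x|^{\varepsilon-1}1_{\sigma x>0}\,p(x)^{1/2}\,\nu(d\xi)\,dx\,d\mathbb P .$$
Its mass is $\|Z_0\|$, and $\int\varphi\,\Re Z_\tau\,d\nu=\int\cos\big(\tau\ln(|x|p)\big)\,d\mathfrak m$. The cosine is at least $7/8$ outside the two sets
$$A_1=\{|\ln|x||>L/4\},\qquad A_2=\{|\ln|x||\le L/4,\ |\ln p|>L/4\}.$$
Hence
$$\tfrac78\|Z_0\|\le\|Z_\tau\|+2\mathfrak m(A_1)+2\mathfrak m(A_2).\tag{S11}$$

On $A_2$ we have $p^{1/2}\le e^{-L/8}(1+p)$. Since $q\le C$ and $\varepsilon\le(1-\mu)/2$,
$$\mathfrak m(A_2)\le Ce^{-L/8}\int\varepsilon^{-2}e^{\varepsilon L/4}d\nu\le Ce^{-\mu L/8}.$$

For $A_1$, integrate $\mathcal D\ge0$ in $t$ alone, with $\tau=0$:
$$\mathbb E\,p(x)^{1/2}\le\eta^{1/2}\,\mathbb E|x-Y|^{-1}+\int\nu(d\xi')\,\tilde Z_0(\xi')\int q(x+x')|x'|^{\varepsilon'-1}dx' .$$
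We claim that
$$\int_{|\ln|x||>L/4}|x|^{\varepsilon-1}\int q(x+x')|x'|^{\varepsilon'-1}dx'\,dx\le\frac{Ce^{-c\varepsilon L}}{\varepsilon\varepsilon'} .$$
For small $|x|$, the inner integral is at most $C/\varepsilon'$. For large $|x|$, write it as $\mathbb E|X-x|^{\varepsilon'-1}$. The region $|X-x|\le1$ then contributes at most $2e^{-L/8}/\varepsilon'$, and the rest at most $Ce^{-\mu L/8}$ by Cauchy–Schwarz. This proves the claim.

Since $S<\infty$, we have $\int\varepsilon^{-2}e^{-c\varepsilon L}d\nu\to0$ as $L\to\infty$. So for $L\ge L_0$,
$$\mathfrak m(A_1)\le\tfrac18\|Z_0\|+C\eta^{1/4}.$$
Combining these bounds with (S10), (S11) and $\eta\le e^{-L}$ gives $\|Z_0\|\le Ce^{-\mu L/8}$.

**Step 4.** Restricting to $x\in[1,2]$ shows that $\|Z_0\|\ge c\,\mathbb E\big[\sqrt{\Im Y}/(2+|Y|)\big]$. Since $\Im G=\Im Y/|Y|^2$, Hölder's inequality gives
$$\mathbb E(\Im G)^{1/8}\le C\|Z_0\|^{1/4}\Big[\mathbb E\big(1+2/|Y|\big)^{1/3}\Big]^{3/4}.$$
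The last factor is bounded, because $\mathbb E|Y|^{-1/3}\le\mathbb E|X|^{-1/3}\le C$. ∎

## IV. Upper bound on the crossover scale

**Proposition 8.** *There are $C_1,L_0>0$ such that, if $L\ge L_0$ and $\lambda-1\ge C_1\omega(L)$, then*
$$\mathbb E(\Im Y)^{-2}\le e^{CL}.$$

*Proof.* The conclusion is trivial if $\eta>e^{-8L}$, so let $\eta\le e^{-8L}$. In Steps 1–3 we derive a contradiction from the assumption
$$\mathbb P(\Im Y>e^{-8L})\le e^{-2L}.\tag{S12}$$
Under (S12), $|X-Y|\le e^{-6L}$ outside an event of probability $Ce^{-2L}$.

Put $s_w=\ln(\Im w/|w|)$, and call $w$ *flat* if $s_w\le-4L$. In the definition of $b_\sigma(r)$, the region $|X|\le e^{-L}$ contributes at most $Ce^{-L(1-r)}/(1-r)$. Outside that region, the exceptional event contributes at most $Ce^{-L}$. In the remaining case $Y$ is flat and $Y/X=1+O(e^{-5L})$. Hence
$$\mathbb E\big[|Y|^{-r};\ \sigma\Re Y>0,\ Y\text{ flat}\big]\ge\big(1-Ce^{-L(1-r)}\big)\,b_\sigma(r).\tag{S13}$$

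**Step 1: the contribution of one dominant jump.** Define the measures
$$\mathsf V_\xi(ds)=e^{s/2}\,\mathbb E\big[|Y|^{-\alpha/2};\ \sigma\Re Y>0,\ s_Y\in ds\big].$$
We claim that, on $J=[-3L,-L]$,
$$\mathsf V_\xi(ds)\ge\Big[\int\nu(d\xi')\int_JK(\xi,\xi';s'-s)\,\tilde{\mathsf V}_{\xi'}(ds')\Big]ds,\qquad K=\big(1-Ce^{-L(\varepsilon+\varepsilon')}\big)_+M .\tag{S14}$$

Count the indices $j$ for which $s_Y\in J$, $s_{\tilde Y_j}\in J$, and $Y'=Y-W_j$ is flat. Write
$$Y=|Y|e^{i\phi},\qquad Y'=|Y'|e^{i\vartheta},\qquad\tilde Y_j=|\tilde Y_j|e^{i\phi'},\qquad W_j=\varrho\,e^{i(\pi-\phi')}.$$
The law of sines gives
$$\varrho=|Y'|\frac{\sin(\phi-\vartheta)}{\sin(\phi+\phi')},\qquad|Y|=|Y'|\frac{\sin(\phi'+\vartheta)}{\sin(\phi+\phi')},\qquad\frac{d\varrho}{d\phi}=|Y'|\frac{\sin(\phi'+\vartheta)}{\sin^2(\phi+\phi')}.$$
Let $\sigma,\sigma',\sigma''$ be the signs of the real parts of $Y,\tilde Y_j,Y'$, and let $s=s_Y$, $s'=s_{\tilde Y_j}$. Up to factors $1+O(e^{-L})$,
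$$\sin(\phi-\vartheta)=\sigma''e^s,\quad\sin(\phi'+\vartheta)=\sigma''e^{s'},\quad\sin(\phi+\phi')=\sigma e^{s'}+\sigma'e^s,\quad|d\phi|=e^s\,ds .$$
So a given $(\sigma,s)$ is reached by some $\varrho>0$ exactly when $\sigma''$ is the sign in (S5). Moreover,
$$\Im W_j=\varrho\,e^{s'}\ge\tfrac14|Y'|e^{-3L}>\Im Y'.$$
A counted jump thus carries more than half of $\Im Y$, and at most one index is counted. We may therefore bound $\mathsf V_\xi$ from below by (S1).

Given $\tilde Y$, the intensity of $\varrho$ is $\int\frac{\alpha'}2|\tilde Y|^{-\alpha'/2}\varrho^{-1-\alpha'/2}m(d\alpha')\,d\varrho$. The formulas above give
$$e^{s/2}|Y|^{-\alpha/2}\varrho^{-1-\alpha'/2}|d\varrho|=\big(1+O(e^{-L})\big)\,e^{s'/2}\,|Y'|^{-r}\frac{e^{\varepsilon's+\varepsilon s'}}{|\sigma e^{s'}+\sigma'e^s|^{\varepsilon+\varepsilon'}}\,ds .$$
Averaging over $Y'$ with (S13), and comparing with (S5), proves (S14).

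**Step 2: a positive supersolution.** On $J'=[-\frac52L,-\frac32L]$ put
$$V(\xi,s)=\int(1-|s-s_1|)_+\,\mathsf V_\xi(ds_1).$$
Since $K$ depends only on $s'-s$, (S14) gives $V\ge K\tilde V$, where $K$ now acts on $\Omega\times J'$.

Now $V$ is the mean of a function of $Y$ which, on $\{\Im w\ge\eta\}$, is bounded by $\eta^{-1/2}$ and is $C\eta^{-3/2}$-Lipschitz. Thus $|V-\tilde V|\le C\eta^{5/2}$. To make this error relatively small, we show that $V\ge c\eta^2$.

By Lemma 4 and (S12), each of $Y'$ and $\tilde Y$ lies in the box $[1,2]+i(0,2e^{-8L}]$ with probability at least $c$. Suppose both do. The jump is then $W=x(-1+i\kappa)$, where $\kappa=\Im\tilde Y/\Re\tilde Y\le2e^{-8L}$ and $x$ has intensity at least $c$ on $[\frac12,3]$. Put $\Delta=\Im Y'+\kappa\,\Re Y'$, which lies in $[\eta,6e^{-8L}]$. If
$$\sigma(\Re Y'-x)\in[1,1.1]\cdot\Delta e^{-s},$$
then $\Im(Y'+W)=\Delta(1+O(e^{-5L}))$. So $Y'+W$ belongs to
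$$A=\{w:\ \sigma\Re w>0,\ |s_w-s|\le\tfrac12,\ |w|\le1\}.$$

Let $n$ be the number of jumps with $|W_j|\ge1/2$. It is Poisson with bounded mean. By (S1) and Cauchy–Schwarz,
$$c\eta e^{-s}\le\mathbb E[n;Y\in A]\le C\,\mathbb P(Y\in A)^{1/2}.$$
Hence $V\ge ce^{s/2}\,\mathbb P(Y\in A)\ge c\eta^2$.

It follows that $\tilde V>0$ and $\tilde V\ge(1-C\eta^{1/2})V$. After increasing the constant in $K$, we obtain $\tilde V\ge K\tilde V$ on $\Omega\times J'$.

**Step 3: Schur test.** A symmetric nonnegative kernel with a positive finite supersolution has norm at most $1$. Test $K$ on $\varphi(\xi)f(s)$, where $f$ is the normalized positive half-wave of a sine on $J'$, extended by zero. We have
$$1\ge\int f(s)f(s+u)\,ds\ge1-C\min\{1,u^2/L^2\}.$$
So (S9) gives $1\ge\lambda-C\omega(L)$. This is a contradiction if $C_1$ is large.

**Step 4.** Thus (S12) fails, and $\mathbb P(\Im\tilde Y>\frac12e^{-8L})\ge\frac12e^{-2L}$. By the tail bound of Lemma 4, $\Im\tilde G\ge e^{-CL}$ with probability at least $\frac14e^{-2L}$. For $t\ge1$, the Laplace functional gives
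$$\mathbb Ee^{-t\Im Y}\le\exp\Big[-\int t^{\alpha/2}\,\mathbb E(\Im\tilde G)^{\alpha/2}\,m(d\alpha)\Big]\le\exp\big[-e^{-CL}t^{\mu/2}\big].$$
The proposition follows from $\mathbb E(\Im Y)^{-2}=\int_0^\infty t\,\mathbb Ee^{-t\Im Y}dt$. ∎

## V. The divergence at the mobility edge

*Proof of Theorem 1.* We prove (4) for every pair. Lemma 4 gives $\rho\asymp1$.

For the lower bound, let $L=\min\{\ell(Cd),\ln(1/\eta)\}$ with $C$ large. If $L$ is bounded, it suffices to use $\mathbb E\ln\Im G\le\ln(\pi\rho)$. Otherwise $\omega(L)\ge Cd$ and $\eta\le e^{-L}\le L^2e^{-L}\omega(L)$. Lemma 6 then gives $\lambda-1\le c_1\omega(L)$. Proposition 7 and Jensen's inequality give $\mathbb E\ln\Im G\le-cL+C$.

For the upper bound, Lemma 4 gives
$$-\mathbb E\ln\Im G=-\mathbb E\ln\Im Y+2\,\mathbb E\ln|Y|\le-\mathbb E\ln\Im Y+C ,$$
which is at most $\ln(1/\eta)+C$. If $d>0$, take $L=\max\{\ell(cd),L_0\}$ with $c$ small. Either $\eta>e^{-8L}$, or $\eta\le\omega(L)\le cd$ and Lemma 6 gives $\lambda-1\ge C_1\omega(L)$. In both cases
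$$\mathbb E(\Im Y)^{-2}\le e^{C\ell(cd)},\tag{S15}$$
and Jensen's inequality completes the proof. ∎

*Proof of Corollary 2.* Choose $\delta_0<1-\mu$ with $\theta\delta_0^{-2}\ge S_0$. We take $m'$ supported in $[1-\delta_0,1)$, which ensures $S\ge S_0$.

For $a=1/2$, take $m'=\delta_{1-\delta_0}$. Then $\omega(L)\asymp L^{-2}$.

For $a>1/2$, take $m'$ with density proportional to $(1-\alpha)^{1+1/a}$. Then $S<\infty$, and
$$\omega(L)\asymp L^{-2}+\int_0^{\delta_0}x^{1/a-1}\min\{1,(xL)^{-2}\}\,dx\asymp L^{-1/a}.$$
In both cases $\ell(d)\asymp d^{-a}$, which proves part 1.

For part 2, let $F_1(d)=F(d^2)/d$ and $x_k=\min\{\delta_0,1/F_1(2^{-k-1})\}$. Give $m'$ an atom at $1-x_k$ with mass proportional to $x_k^22^{-k/2}$, for each $k\ge1$. Then $S<\infty$. For $d\in[2^{-k-1},2^{-k}]$ and $k$ large,
$$\omega(F_1(d))\ge c\,2^{-k/2}>d .$$
So $\ell(d)\ge F_1(d)$ for small $d$, and therefore $c\,\ell(Cd)-C\ge F(d)$ for small $d$.

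The statement about the tails holds because $m'$ only charges exponents larger than $\mu$. ∎

## VI. Matrices of finite size

**Proposition 9.** *For $\eta=N^{-\mu/200}$ and $N$ large, $\tilde Y=-1/G_{11}$ can be completed to a pair.*

*Proof.* We use the Schur formula and a rank argument, as in Ref. [5]. Let $G^{(1)}$ be the resolvent of the minor without row and column $1$. Then
$$\tilde Y=z-h_{11}+\sum_{j,k\ge2}h_{1j}h_{1k}G^{(1)}_{jk},\qquad\Im\tilde Y\ge\eta .$$
For $x\ge1/N$ we have $N\,\mathbb P(|h_{ij}|>x)=\int_x^\infty\Pi$, and for smaller $x$ the left side is at most the right side. We transform $\tilde Y$ into $Y$ in four steps.

*Large entries and off-diagonal terms.* Outside an event of probability $CN^{-\mu/40}$, we have $|h_{11}|\le N^{-1/2}$ and all $|h_{1j}|\le N^{1/40}$. The truncated entries are symmetric, with variance at most $CN^{-19/20}$. Since $\sum_{j,k}|G^{(1)}_{jk}|^2\le N/\eta^2$, the sum of the terms with $j\ne k$ has second moment at most $CN^{-9/10}\eta^{-2}$.

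*Small entries.* The diagonal terms with $|h_{1j}|\le N^{-1/4}$ contribute at most $CN^{-1/4}/\eta$ in mean absolute value. The same holds for the points $h_j\le N^{-1/4}$ of the Poisson process.

*Poisson approximation.* Let $\hat Q$ be the empirical law of the $G^{(1)}_{jj}$. Given the minor, each index $j$ independently satisfies $|h_{1j}|>N^{-1/4}$, with probability at most $N^{-3/4}$. The corresponding points $(|h_{1j}|,G^{(1)}_{jj})$ are therefore within $CN^{-1/2}$, in total variation, of a Poisson process of intensity $\Pi\otimes\hat Q$ on $\{h>N^{-1/4}\}$.

*Replacing the marks.* Let $Q$ be the law of $G_{11}$. Changing one row and column of $\mathcal H$ changes the resolvent by a matrix of rank at most $2$ and norm at most $2/\eta$. Its diagonal thus changes by at most $4/\eta$ in $\ell^1$ norm. By the Efron–Stein inequality and exchangeability, every $1$-Lipschitz $f$ satisfies
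$$\mathbb E\Big|\int f\,d\hat Q-\int f\,dQ\Big|\le CN^{-1/2}\eta^{-1}.$$
Use a partition of unity of mesh $N^{-1/8}$ on the disc of radius $1/\eta$. It has $O(N^{1/4}\eta^{-2})$ elements, each $O(N^{1/8})$-Lipschitz. This shows that the mean Wasserstein-1 distance between $\hat Q$ and $Q$ is at most $CN^{-1/8}\eta^{-4}$.

Replace each mark by an optimally coupled mark of law $Q$. Since $\int_0^{N^{1/40}}h^2\,\Pi(h)\,dh\le CN^{1/20}$, this changes the sum by at most $CN^{-3/40}\eta^{-4}$ in mean. After adding the small Poisson points with independent marks of law $Q$, we obtain a variable $Y$ with the required law.

By Markov's inequality,
$$\mathbb P(|Y-\tilde Y|>\eta^4)\le CN^{-\mu/40}+CN^{-3/40}\eta^{-8}+CN^{-9/10}\eta^{-10}.$$
This is at most $\eta^4$ for large $N$. ∎

At fixed $z$, the same estimates give $Y-\tilde Y\to0$ in probability as $N\to\infty$. The law of $Y$ is tight and depends continuously on $Q$. So every limit point of the law of $G_{11}$ solves Eq. (2), as stated in the main text.

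*Proof of Theorem 3.* Take the pair of Proposition 9, so that $\tilde G=G_{11}$. Outside an event of probability $\eta^4$, both $\Im G_{11}/\Im G$ and $\Im\tilde Y/\Im Y$ equal $1+O(\eta^3)$.

We have $\eta/(|z|+\|\mathcal H\|)^2\le\Im G_{11}\le1/\eta$ and $\eta/|Y|^2\le\Im G\le1/\eta$. So $\ln\Im G_{11}$ and $\ln\Im G$ have second moments $O(\ln^2N)$, and their means differ by $o(1)$. Since (4) was proved for every pair, part 1 follows. Part 3 follows from (S15) and $\Im G_{11}\le1/\Im\tilde Y\le1/\eta$.

For part 2, the proof of Theorem 1 shows that Proposition 7 applies with $L=\ln(1/\eta)$. Hence $\mathbb E(\Im G_{11})^{1/8}\le N^{-c_2}$ for some $c_2>0$, while $\mathbb E\,\Im G_{11}\asymp1$. Let $\mathcal A=\{i:\Im G_{ii}>N^{c_2/2}\}$. Then
$$\mathbb E|\mathcal A|\le CN^{1-c_2/2},\qquad\mathbb E\sum_{i\notin\mathcal A}\Im G_{ii}\le N^{1+7c_2/16}\,\mathbb E(\Im G_{11})^{1/8}\le N^{1-c_2/2}.$$
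The Efron–Stein bound above shows that $\sum_i\Im G_{ii}\ge cN$ outside an event of probability $C/(N\eta^2)$.

Given $\mathcal H$, the mean squared norm of the chosen eigenvector outside $\mathcal A$ equals
$$\sum_{i\notin\mathcal A}\Im G_{ii}\Big/\sum_i\Im G_{ii}.$$
Markov's inequality completes the proof. ∎
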